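\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax\DeclareMathOperator{\P}{\mathbf{P}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator{\RF}{RF}
\DeclareMathOperator{\osc}{osc}
\def\R{\mathbf{R}}
\def\X{\mathcal{X}}
\def\K{\mathcal{K}}
\def\one{\mathbf{1}}

\title{The Number of Independent Estimates in a Random Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Li showed that random forest estimates at finitely many fixed points are asymptotically independent. We ask how many independent estimates a forest makes in total. We consider uniform covariates and honest trees with $N$ leaves that split at midpoints, in a direction chosen either by the sample CART criterion or at random. The largest standardized error over the feature space has a Gumbel limit. It behaves like the largest of
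\[
N\exp\bigl\{(c+o(1))\sqrt{\log N\,\log\log N}\bigr\}
\]
independent absolute Gaussians, and we identify the constant $c>0$. In particular, a Bonferroni correction for the number of leaves has coverage tending to zero. We also determine the correlation of the estimates, uniformly over all pairs of points. It is a Gaussian distribution function of the logarithms of the coordinate distances, so the forest has no correlation length. The results for CART rest on a Markov chain that describes its splits once noise dominates signal.
\end{abstract}

\section{Introduction}

A regression tree cuts the feature space $\X\subset\R^p$ into rectangles and averages the responses in each. A random forest \cite{breiman} averages many such trees. The trees are called honest when different responses are used for splitting and for averaging. For honest trees, Wager and Athey \cite{wa} proved that the forest estimate $\RF(x)$ of $m(x)=\E(Y\mid X=x)$ is asymptotically normal. Their theorem has made forests a standard tool for studying heterogeneous treatment effects. In that application one often scans the whole fitted surface for subpopulations with unusual effects, so the joint behavior of the estimates matters.

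Li \cite{li} proved, under a stability condition on the splitting rule, that the estimates at finitely many fixed points are jointly normal and independent in the limit. For nearby points, Li's simulations suggested the heuristic
\begin{equation}\label{eq:heuristic}
\rho(x,\bar x):=\operatorname{Corr}(\RF(x),\RF(\bar x))\approx e^{-\lambda\|x-\bar x\|_1}.
\end{equation}
Independence cannot persist as more and more test points are added. It is therefore natural to ask how many independent estimates a forest makes. We make this precise by looking for a number $M$ such that
\begin{equation}\label{eq:max}
\mathcal E_n=\sup_{x\in\X}\frac{|\RF(x)-m(x)|}{\sqrt{\Var\RF(x)}}
\end{equation}
is asymptotically distributed as the largest absolute value of $M$ independent standard normals. For a histogram with $N$ cells, $M=N$. For kernel estimators, $M$ is the number of bandwidth-sized cells up to logarithmic factors \cite{br}. If $1/\lambda$ is the side of a typical leaf, \eqref{eq:heuristic} suggests the same answer for forests.

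This paper shows that the answer is different. For trees with $N=2^K$ leaves and midpoint splits, we find
\begin{equation}\label{eq:answer}
\log_2\frac MN=\sqrt{\frac{\log K}{2}}\;\sum_{j=1}^p\sqrt{\Gamma_{jj}}+o(\sqrt K).
\end{equation}
Here $\Gamma_{jj}$, which is of order $K$, is the asymptotic variance of the number of splits on coordinate $j$ along a branch. The critical value of a uniform confidence band thus exceeds $\sqrt{2\log N}$ by a multiple of $\sqrt{\log\log N}$. We also obtain the exact asymptotic variance and a formula for $\rho$ that replaces \eqref{eq:heuristic}. The results cover trees that choose their directions from the responses by the CART criterion. For these trees, $\Gamma$ depends on the number of relevant covariates.

The closest earlier work besides \cite{li} is by Neumeyer, Rabe and Trabs \cite{nrt}. They construct uniform bands for midpoint forests whose splits ignore the data. Their bands use quantiles of the supremum of an $n$-dependent Gaussian process, which avoids the question of whether a limit law exists. Gaussian and bootstrap approximations at many test points are developed in \cite{sck,rs,sbbp}. We know of no earlier limit law for \eqref{eq:max} for these forests, even when the directions are purely random. For purely random directions, Klusowski \cite{klusowski} found the order of the variance, and we use the formula in that paper for the overlap of two leaves.

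Several ideas in our treatment of CART have precedents. Split counts of population CART, and the balance among its informative coordinates, are studied in \cite{mfl,mfll}. A branch of sample CART is coupled with a randomly split branch in \cite{tkb}. The link between dyadic CART and Haar functions appears in \cite{donoho}. We need more than these provide, namely a local limit theorem for the splits that sample CART makes on noise. Those splits are dependent.

Section 2 describes the model. Section 3 contains the main results, Propositions~\ref{prop:shape}, \ref{prop:cov} and~\ref{prop:max}. Section 4 returns to \eqref{eq:heuristic} and to confidence bands, and Section 5 concludes. The proofs are collected in the appendix.

\section{Model and Assumptions}

\subsection{Tree Estimators}

Fix $p\ge2$ and let $\X=[0,1)^p$. We observe an IID sample $(X_i,Y_i)$, $1\le i\le n$. A tree uses two disjoint subsamples $J$ and $I$, each of size $s$. Starting from $\X$, every node is cut at the midpoint of one of its sides until depth $K$ is reached, so there are $N=2^K$ leaves. The sides are chosen by a rule that depends symmetrically on the observations in $J$ and possibly on external randomness. The prediction at $x$ is the mean of those $Y_i$, $i\in I$, that fall in the leaf of $x$, or zero if there are none. In the terminology of \cite{li}, the tree is honest and its candidate splits are predetermined.

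We study two rules in detail. Both use the cyclic randomization of \cite{li}. At each node an independent coin lands heads with a fixed probability $\delta\in[0,1)$, and successive heads along a branch select the coordinates $1,2,\dots,p,1,2,\dots$. The rules differ on tails.

The \emph{random rule} selects a coordinate uniformly. For $\delta=0$ it gives the centered forest of \cite{klusowski,nrt}. The \emph{CART rule} selects the split with the smallest residual sum of squares on $J$. Equivalently, at node $R$ it maximizes $|\Delta_{R,j}|$ over $j$, where
\[
\Delta_{R,j}=\frac1\sigma\sqrt{\frac{n_+n_-}{n_++n_-}}\,(\bar Y_+-\bar Y_-).
\]
Here $n_\pm$ and $\bar Y_\pm$ are the counts and means of $J$ in the two halves of $R$ along coordinate $j$. The noise level $\sigma$ is only a normalization. We set $\Delta_{R,j}=0$ if a half is empty, and ties go to the smallest index.

\subsection{From Trees to Forests}

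The forest $\RF(x)$ is the average of the tree prediction over all pairs $(J,I)$ and over the external randomness.

For a vector $k$ of nonnegative integers, write $|k|=\sum_jk_j$, and let $R_k(x)$ be the dyadic box that contains $x$ and has sides $2^{-k_j}$. We call $k$ the \emph{shape} of the box. The volume of a box $R$ is $|R|$. Let $w_R$ be the probability that $R$ is a leaf of a tree. Let $\hat w_R$ be the proportion of trees in the forest that have $R$ as a leaf. For $|k|=K$, put $w_k(x)=w_{R_k(x)}$ and $\hat w_k(x)=\hat w_{R_k(x)}$. Thus $w_\cdot(x)$ is the law of the shape of the leaf of $x$.

\subsection{Discussion of Assumptions}

We write $O(K^{-\infty})$ for a quantity that is $O(K^{-a})$ for every $a$, and likewise $O(n^{-\infty})$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-\infty})$. All bounds are uniform in the test points. The positive constants $c,C$ may change between lines, and $\log$ is the natural logarithm.

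\begin{assumption}[Data]\label{as:data}
$X$ is uniform on $\X$ and $Y=m(X)+\sigma\varepsilon$, where $m$ is bounded and $\sigma>0$. The noise $\varepsilon$ is sub-Gaussian and independent of $X$, with mean zero and variance one.
\end{assumption}

\begin{assumption}[Subsample Size and Depth]\label{as:size}
We have $s=\lfloor n^\beta\rfloor$ with $0<\beta<1$. Moreover $K/\log_2s\to\theta\in(0,1]$ and $N/s=O(K^{-\infty})$.
\end{assumption}

Thus $K\asymp\log n$. The trees may be almost fully grown, but the leaf size $s/N$ must exceed every power of $\log n$. This differs from \cite{wa,li}, where leaves have bounded size.

The remaining two assumptions concern the splitting rule, and Proposition~\ref{prop:shape} verifies them for our two rules. Let $\one=(1,\dots,1)^\top$. For a $p\times p$ covariance matrix $\Gamma$ with $\Gamma\one=0$, let $\Gamma'$ be its leading $(p-1)\times(p-1)$ block. Let $\varphi(y;\Gamma)$ be the $N(0,\Gamma')$ density at $(y_1,\dots,y_{p-1})$. Put $D=\sqrt K\log K$.

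\begin{assumption}[Gaussian Leaf Shapes]\label{as:shape}
There are vectors $\kappa=\kappa_n$ with $\sum_j\kappa_j=K$ and $\min_j\kappa_j\ge cK$, and covariance matrices $\Gamma=\Gamma_n$ with $\Gamma\one=0$ and all eigenvalues of $\Gamma'$ of order $K$, such that
\[
\max_{|k|=K}|w_k(x)-\varphi(k-\kappa;\Gamma)|=O\bigl(K^{-\frac{p-1}2-\frac13}\bigr),
\qquad
\sum_{\|k-\kappa\|_\infty>D}w_k(x)=O(K^{-\infty}).
\]
\end{assumption}

\begin{assumption}[Undersmoothing]\label{as:bias}
Let $\osc_Rm=\sup_Rm-\inf_Rm$. For some $c>0$, w.o.p.,
\[
\sup_x\sum_{|k|=K}\hat w_k(x)\osc_{R_k(x)}m\le n^{-c}\sqrt{N/n}.
\]
\end{assumption}

The last assumption lets us center the forest at $m$. It plays the role of the requirement in \cite{wa,li} that $\beta$ be close to one. We do not assume splitting stability.

\section{Correlation and Extremes of the Forest Error}

\subsection{The Shape of a Leaf}

Near the root, CART follows the signal. Deeper in the tree the statistics $\Delta_{R,j}$ consist almost entirely of noise. Successive splits are still dependent there, because a coordinate that loses at a node passes part of its small statistic on to the child.

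The following Markov chain captures this dependence. Its state is a vector $A_t\in\R^p$ together with, when $\delta>0$, a pointer to the next coordinate in the cycle. With probability $\delta$, the coordinate $j_t$ is the pointer and the pointer advances. Otherwise $j_t$ maximizes $|A_{t,j}|$. Then
\begin{equation}\label{eq:chain}
A_{t+1,j}=
\begin{cases}
\eta_{t,j},& j=j_t,\\
(A_{t,j}+\eta_{t,j})/\sqrt2,& j\ne j_t,
\end{cases}
\end{equation}
where the $\eta_{t,j}$ are independent standard normals. Let $C_T\in\mathbf Z^p$ count how often each coordinate occurs among $j_0,\dots,j_{T-1}$.

\begin{proposition}[Local Limit Theorem for the Splitting Chain]\label{prop:chain}
The limit $\Sigma=\lim_T\Var(C_T)/T$ exists and depends only on $p$ and $\delta$. Its kernel is spanned by $\one$, and its diagonal entries have a common value $v>0$. Uniformly in the initial state, in $|k|=T$ and in $y>0$,
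\[
\P(C_T=k)=\varphi\bigl(k-\tfrac Tp\one;T\Sigma\bigr)+O(T^{-p/2}),
\qquad
\P\bigl(\|C_T-\tfrac Tp\one\|_\infty>y\bigr)\le Ce^{-cy^2/T}.
\]
\end{proposition}

\begin{proposition}[Leaf Shapes]\label{prop:shape}
Let Assumptions~\ref{as:data} and~\ref{as:size} hold.

(a) Suppose that $m\in C^1([0,1]^p)$ depends only on its first $q$ coordinates, $0\le q\le p$, and that $\partial_1m,\dots,\partial_qm$ have no zeros. Suppose that $\delta=0$ or $q\in\{0,p\}$. If $q\ge1$, suppose also that $\beta(\theta+\frac2{q+2})>1$. Then the CART rule satisfies Assumptions~\ref{as:shape} and~\ref{as:bias} with
\[
\kappa_j=\frac{K-t_*}{p}+\frac{\log_2s}{q+2}\,1\{j\le q\},
\qquad \Gamma=(K-t_*)\Sigma,
\qquad\text{where } t_*=\frac{q}{q+2}\log_2s .
\]

(b) Suppose that $m$ is Lipschitz and that $\beta\theta\bigl(1-2\log_2(1-\frac{1-\delta}{2p})\bigr)>1$. Then the random rule satisfies Assumptions~\ref{as:shape} and~\ref{as:bias} with $\kappa=\frac Kp\one$ and $\Gamma=\frac{(1-\delta)K}{p}(\mathrm{Id}-\frac1p\one\one^\top)$.
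\end{proposition}

\begin{remark}
The depth $t_*$ is where noise takes over. The conditions in (a) imply $\theta>q/(q+2)$, so $K-t_*\asymp K$. After relabeling coordinates, (a) covers every linear model when $\delta=0$. For every $\delta<1$ it covers $m(x)=(x_1+x_2)/2$ on the square, which is the regression function in the simulations of \cite{li}.
\end{remark}

\subsection{Linearization}

From now on, the rule is any rule for which Assumptions~\ref{as:data}--\ref{as:bias} hold. Norms and inner products of functions are those of $L^2(\X)$. Define
\[
\K=\{k:|k|=K,\ \|k-\kappa\|_\infty\le D\},
\qquad
f_x=\sqrt N\sum_{k\in\K}w_k(x)\,1_{R_k(x)}.
\]
At most $(K+1)^p$ boxes can be the leaf of a given point. This allows us to linearize the forest uniformly in $x$ without a Hoeffding decomposition.

\begin{proposition}\label{prop:linear}
W.o.p., $\max_R|\hat w_R-w_R|\le K\sqrt{s/n}$. Moreover,
\[
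\RF(x)-m(x)=\sigma\sqrt{\frac Nn}\biggl(\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_if_x(X_i)+r_n(x)\biggr),
\qquad \E\sup_xr_n(x)^2=O(K^{-\infty}).
\]
\end{proposition}

\subsection{The Covariance Function}

Let $d_j(x,\bar x)\in\{0,1,\dots,\infty\}$ be the number of leading binary digits shared by $x_j$ and $\bar x_j$. Define
\[
G\sim N(\kappa,\Gamma/2),\qquad
S=\frac{1}{(4\pi)^{(p-1)/2}\sqrt{\det\Gamma'}},\qquad
c_p=\sum_{h\in\mathbf Z^p:\ \sum_jh_j=0}2^{-\|h\|_1/2}.
\]
Note that $S\asymp K^{-(p-1)/2}$ and $c_2=3$.

\begin{proposition}[Variance and Correlation]\label{prop:cov}
Uniformly in $x,\bar x\in\X$,
\begin{align}
\Var\RF(x)&=(1+o(1))\,c_p\,\sigma^2S\,\frac Nn,\label{eq:var}\\
\rho(x,\bar x)&=\P\bigl(G_j\le d_j(x,\bar x)\text{ for all }j\bigr)+o(1).\label{eq:cor}
\end{align}
For any fixed number of test points, which may move with $n$, the joint distribution function of the standardized errors is uniformly within $o(1)$ of that of a centered Gaussian vector with covariances $\rho$.
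\end{proposition}

\begin{remark}
The covariance of $G$ is half that of the leaf shape. The reason is that two trees contribute to the covariance of the forest only when their leaves have nearly the same shape, which squares the shape distribution. So $\rho$ differs, even in the limit, from the probability that $x$ and $\bar x$ share a leaf.
\end{remark}

\subsection{The Largest Error}

We can now answer the question of the introduction. Let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$.

\begin{proposition}[The Number of Independent Estimates]\label{prop:max}
There are constants
\begin{equation}\label{eq:un}
u_n=\sqrt{2\log N}+\frac12\sqrt{\frac{\log2\cdot\log K}{K}}\;\sum_{j=1}^p\sqrt{\Gamma_{jj}}+o(1)
\end{equation}
such that, for every $z\in\R$,
\[
\P\bigl(u_n(\mathcal E_n-u_n)\le z\bigr)\to\exp(-e^{-z}).
\]
The number $M=1/(2\bar\Phi(u_n))$ satisfies \eqref{eq:answer}, and
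\[
\sup_{u\ge0}\bigl|\P(\mathcal E_n\le u)-(2\Phi(u)-1)^M\bigr|\to0 .
\]
\end{proposition}

\begin{remark}
The proof divides $\X$ into independent blocks, on each of which the approximating Gaussian field takes $\exp(O(\sqrt K\log K))$ values. Two points exceed a level of order $\sqrt K$ together at an extra cost of $\exp(-cK(1-\rho))$. Points therefore count separately when $1-\rho$ is well above $K^{-1/2}$, and they can be merged when it is well below. That resolution lies $\sqrt{\log K}$ standard deviations into the upper tail of each $G_j$, which produces \eqref{eq:answer}. A similar balance between variance and entropy governs the generalized random energy model \cite{derrida}.
\end{remark}

\subsection{Putting the Pieces Together}

For the random rule, Propositions~\ref{prop:shape} and~\ref{prop:max} give
\[
u_n=\sqrt{2\log N}+\tfrac12\sqrt{(1-\delta)(p-1)\log2\cdot\log\log N}+o(1).
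\]
For the CART rule they give
\[
u_n=\sqrt{2\log N}+\tfrac p2\sqrt{v\,(1-t_*/K)\log2\cdot\log\log N}+o(1).
\]
In particular, a forest of almost fully grown CART trees ($\theta=1$) with $q$ relevant covariates makes
\[
M=N\exp\biggl\{(p+o(1))\sqrt{\frac{v\log2}{q+2}\,\log N\,\log\log N}\biggr\}
\]
independent estimates. This holds even when $\delta=0$, where subsampling is the only randomization. Relevant covariates reduce $M$ because they make the trees agree on more of their splits.

\section{Heuristics and Confidence Bands}

We first translate \eqref{eq:cor} from binary digits into distances.

\begin{proposition}[No Correlation Length]\label{prop:length}
Let $h=h_n\in[0,1/4]^p$ be arbitrary, and evaluate $\rho$ at a point $x$ drawn uniformly from $[0,1/2)^p$. Then
\[
\rho(x,x+h)=\P\bigl(G_j\le\log_2(1/h_j)\text{ for all }j\bigr)+o_P(1),
\]
and $\rho(x,x+2h)-\rho(x,x+h)\to0$ in probability.
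\end{proposition}

Under \eqref{eq:heuristic}, doubling an offset of length $1/\lambda$ would lower the correlation from $e^{-1}$ to $e^{-2}$. So no sequence $\lambda_n$ makes \eqref{eq:heuristic} asymptotically correct in our model. To change the correlation by a fixed amount, one must multiply distances by at least $\exp(c\sqrt{\log N})$. This factor grows slowly, so the result is compatible with a good exponential fit at moderate sample sizes.

For confidence bands, Proposition~\ref{prop:max} has a negative consequence. A Bonferroni correction for $N(\log N)^a$ tests has critical value $\sqrt{2\log N}+o(1)$. For every fixed $a$, its simultaneous coverage tends to zero.

Formula \eqref{eq:un} locates the transition from coverage zero to coverage one to within $o(1)$. It is not precise enough to attain a given level, since the Gumbel fluctuations have size $1/u_n$. For that purpose one can simulate a Gaussian field as in \cite{nrt}, using the leaves of the fitted forest. Let $\hat f_x=\sqrt N\sum_{|k|=K}\hat w_k(x)1_{R_k(x)}$, and let $W$ be a Gaussian white noise on $\X$ that is independent of the data.

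\begin{proposition}\label{prop:band}
Fix $\alpha\in(0,1)$. Let $\hat u$ be the $(1-\alpha)$-quantile of $\sup_x|W(\hat f_x)|/\|\hat f_x\|$ given the data, and suppose that $\hat\sigma/\sigma=1+o_P(1/K)$. Then
\[
\P\Bigl(|\RF(x)-m(x)|\le\hat u\,\hat\sigma\sqrt{N/n}\,\|\hat f_x\|\text{ for all }x\in\X\Bigr)\to1-\alpha .
\]
\end{proposition}

\section{Conclusion}

The trees of a forest disagree about the shapes of their leaves, and one matrix $\Gamma$ measures the disagreement. Its determinant gives the variance reduction \eqref{eq:var}. Its diagonal gives the number of independent estimates \eqref{eq:answer}, which exceeds the number of leaves by more than any power of $\log N$.

Our proofs use midpoint splits, a uniform design and growing leaves. With free split points, the chain \eqref{eq:chain} would have to be replaced by an infinite-dimensional one, and we have not treated that case. We also leave open the expansion of $u_n$ down to the Gumbel scale.

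\appendix
\section{Proofs}

Call an index set $J$ of size $r\in\{s,n\}$ \emph{typical} if
\[
\Bigl|\sum_{i\in J}V_i1_R(X_i)-r\E[V_11_R(X_1)]\Bigr|\le K\sqrt{r|R|}
\]
for every dyadic box $R$ with $|R|\ge1/N$ and for each of the three choices $V_i=1$, $V_i=\varepsilon_i$, $V_i=m(X_i)$. There are at most $(K+1)^pN$ such boxes, and $r|R|\ge K^2$ for large $n$. By Bernstein's inequality, a given set is atypical with probability at most $C(K+1)^pNe^{-cK^2}=O(n^{-\infty})$. By Markov's inequality, w.o.p.\ the atypical sets form a fraction at most $n^{-2}$ of the sets of size $s$.

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $Q=[-3,3]^p$. If $\|\eta_t\|_\infty\le1$, the update \eqref{eq:chain} puts coordinate $j_t$ in $[-3,3]$ and keeps there every coordinate that is already there. If the coin lands tails and $A_t\notin Q$, then $j_t$ is one of the coordinates outside $[-3,3]$. Hence $\P(A_p\in Q)\ge c$ from every initial state.

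Given $A_t\in Q$ and tails, $A_{t+1}$ has density at least $c$ on $Q$. When $\delta>0$, a preliminary $p-1$ steps set the pointer to $1$ with probability at least $c$. So the $2p$-step kernel dominates a fixed multiple of a fixed probability law, and the chain is uniformly ergodic. Ties have probability zero under the stationary law. By uniqueness, the stationary chain is therefore invariant under cyclic shifts of the coordinates. It follows that $j_t$ is uniform in stationarity and that the asymptotic covariance $\Sigma$ has a constant diagonal. Clearly $\Sigma\one=0$.

By uniform ergodicity, the Poisson equation for a bounded centered function has a bounded solution. Hence $C_T-\frac Tp\one$ is within $O(1)$ of a martingale with bounded increments. Azuma's inequality gives the tail bound.

For $\omega\in[-\pi,\pi]^{p-1}\times\{0\}$, define an operator on bounded functions of the state by
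\[
P_\omega F(\text{state}_0)=\E\bigl[e^{i\omega_{j_0}}F(\text{state}_1)\mid\text{state}_0\bigr].
\]
Then $\E e^{i\omega\cdot C_T}=P_\omega^T1$. Condition on the first $p$ steps and suppose $A_p\in Q$. The law of the next two steps has a component of mass $c$ under which both coins are tails and $(A_{p+1},A_{p+2})$ is uniform on $Q^2$. Under this component, $j_p$ is fixed, while $j_{p+1}$ is uniform and independent of the state at time $p+2$. Therefore, in the operator norm induced by the supremum norm,
\begin{equation}\label{eq:contract}
\|P_\omega^{p+2}\|\le1-c\Bigl(1-\Bigl|\frac1p\sum_je^{i\omega_j}\Bigr|\Bigr)\le1-c'\|\omega\|_2^2 .
\end{equation}

The operator $P_0$ has the simple eigenvalue $1$, the rest of its spectrum lies in a smaller disk, and $\omega\mapsto P_\omega$ is analytic. The standard perturbation theorem for such operators \cite{hh} gives, for $\omega$ near zero and uniformly in the initial state,
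\[
P_\omega^T1=\lambda(\omega)^T(1+O(\|\omega\|_2))+O(e^{-cT}),
\qquad
\log\lambda(\omega)=\tfrac ip\,\omega\cdot\one-\tfrac12\omega^\top\Sigma\omega+O(\|\omega\|_2^3),
\]
where $\lambda(\omega)$ is an eigenvalue of $P_\omega$. By \eqref{eq:contract}, $|\lambda(\omega)|\le1-c\|\omega\|_2^2$, so $\Sigma'$ is positive definite. Consequently, near zero,
\[
\bigl|\E e^{i\omega\cdot(C_T-T\one/p)}-e^{-T\omega^\top\Sigma\omega/2}\bigr|
\le C(\|\omega\|_2+T\|\omega\|_2^3)e^{-cT\|\omega\|_2^2}+Ce^{-cT}.
\]
The right side has integral $O(T^{-p/2})$. Away from zero, \eqref{eq:contract} makes the characteristic function exponentially small, and the Gaussian term has an exponentially small integral. Fourier inversion on $\mathbf Z^{p-1}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
We begin with (a). Fix $J$. Since $\Delta_{R,j}$ is linear in the responses, we may write $\Delta_{R,j}=\Delta^m_{R,j}+\Delta^\varepsilon_{R,j}$, where the first term comes from the $m(X_i)$ and depends only on the covariates. Let $R^\pm$ be the halves of $R$ along coordinate $j$, and define
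\[
\psi_{R,j}=|R|^{-1/2}(1_{R^+}-1_{R^-}),\qquad
a_{R,j}=s^{-1/2}\sum_{i\in J}\varepsilon_i\psi_{R,j}(X_i).
\]
If $J$ is typical, then $n_\pm=\frac12s|R|(1+O(K^{-\infty}))$ for all boxes of depth less than $K$. Together with the bounds on the noise sums, this gives
\begin{equation}\label{eq:noise}
\Delta^\varepsilon_{R,j}=a_{R,j}+O(K^{-\infty}).
\end{equation}

\emph{Step 1: the splits made on signal.} If $q=0$, set $t_1=0$ and skip this step; then $\Delta^m=0$ and Assumption~\ref{as:bias} is trivial. Let $q\ge1$ and let $J$ be typical. For a box $R$ of shape $k$, put
\[
U(R)=\sqrt{s|R|}\,\max_{j\le q}2^{-k_j}.
\]
Let $\mu_{R,j}$ be the difference between the averages of $m$ over $R^+$ and $R^-$. Each $\partial_jm$ with $j\le q$ has constant sign and is bounded away from zero and infinity. So $|\mu_{R,j}|\asymp2^{-k_j}$ for $j\le q$, while $\mu_{R,j}=0$ for $j>q$. Typicality gives
\[
|\Delta_{R,j}|=\frac{1+o(1)}{2\sigma}\sqrt{s|R|}\,|\mu_{R,j}|+O(K).
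\]
Whenever $U(R)\ge K^2$, CART therefore selects some $j\le q$ with $k_j\le\min_{i\le q}k_i+C_0$, for a constant $C_0$.

Follow a branch for as long as $U\ge K^2$. If $\delta>0$, then $q=p$, and the numbers of cyclic splits on any two coordinates differ by at most one. Let $y_j$ count the CART splits on $j$. Each new CART split has $y_j\le\min_{i\le q}y_i+C_0+1$. By induction, $y_1,\dots,y_q$ stay within $C_0+2$ of each other. At depth $t$ we thus have
\begin{equation}\label{eq:balance}
k_j=t/q+O(1)\ \ (j\le q),\qquad k_j=0\ \ (j>q),\qquad U\asymp2^{(t_*-t)(q+2)/(2q)}.
\end{equation}
Put $L=\lceil\log^2K\rceil$, $t_0=\lfloor t_*\rfloor-L$ and $t_1=t_0+4L$. For $t\le t_0$, \eqref{eq:balance} gives $U\ge c2^{L/2}\ge K^2$, so the induction continues up to depth $t_0$ on every branch.

This has three consequences. First, every leaf has $\osc m\le C2^{-t_0/q}=s^{-1/(q+2)+o(1)}$. Since atypical sets w.o.p.\ form a fraction at most $n^{-2}$, the condition on $\beta$ yields Assumption~\ref{as:bias}. Second, every node at depth $t_1$ has shape
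\begin{equation}\label{eq:start}
\kappa-\frac{K-t_1}{p}\one+O(L).
\end{equation}
Third, $U\le C2^{3L/2}$ at depth $t_0$, and each further split divides $U$ by at least $\sqrt2$. So at every node of depth at least $t_1$,
\begin{equation}\label{eq:nosignal}
|\Delta^m_{R,j}|\le C\sqrt{s|R|}\osc_Rm\le CU(R)\le C2^{-L/2}=O(K^{-\infty}).
\end{equation}
Statements \eqref{eq:start} and \eqref{eq:nosignal} also hold when $q=0$.

\emph{Step 2: Gaussian coupling.} Fix $x$. Let $a$ be the vector of all $a_{R,j}$ with $R\ni x$ of depth less than $K$. Its dimension is $d\le p(K+1)^p$. We use Yurinskii's coupling \cite[Ch.~10]{pollard}, which states the following. Let $\xi_i$ be independent centered vectors in $\R^d$, let $y>0$, and put $b=dy^{-3}\sum_i\E\|\xi_i\|_2^3$. Then $\sum_i\xi_i$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3y$ with probability at most $Cb(1+|\log b|/d)$.

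Given the covariates, $a$ is such a sum. W.o.p.\ every box in question contains at most $2s|R|$ points of $J$, and then
\[
\sum_i\E\|\xi_i\|_2^3\le C\sqrt d\sum_{R,j}(s|R|)^{-1/2}\le Cd^{3/2}\sqrt{N/s}.
\]
Take $y=(N/s)^{1/12}$. Both the distance and the failure probability are then $O(K^{-\infty})$.

The conditional covariance $\hat\Omega$ of $a$ is the empirical Gram matrix of the $\psi_{R,j}$. A product of two of these functions is bounded by $N$ and has second moment at most $N$. By Bernstein's inequality, w.o.p.\ each entry of $\hat\Omega$ is within $K\sqrt{N/s}$ of the corresponding entry of the $L^2$ Gram matrix $\Omega$. Write the coupled Gaussian as $\hat\Omega^{1/2}V$, where $V$ is standard normal given the covariates, and set $\tilde a=\Omega^{1/2}V$. Recall that $\|\hat\Omega^{1/2}-\Omega^{1/2}\|\le\|\hat\Omega-\Omega\|^{1/2}$ in operator norm. We obtain $\tilde a\sim N(0,\Omega)$, independent of the covariates and the coins, with $\|a-\tilde a\|_\infty=O(K^{-\infty})$ outside an event of probability $O(K^{-\infty})$.

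Define an \emph{ideal branch} through $x$ that uses the same coins as the actual one. It replaces $\Delta_{R,j}$ by $\Delta^m_{R,j}+\tilde a_{R,j}$ at depths less than $t_1$, and by $\tilde a_{R,j}$ from depth $t_1$ on. By \eqref{eq:noise} and \eqref{eq:nosignal}, outside an event of probability $O(K^{-\infty})$, the ideal and actual statistics at every node of the actual branch differ by at most a deterministic $\varrho=O(K^{-\infty})$.

For each box $R$, the variables $\tilde a_{R,1},\dots,\tilde a_{R,p}$ are independent standard normals and are independent of $\Delta^m$. So the absolute values of two ideal statistics at $R$ are within $2\varrho$ of each other with probability $O(\varrho)$. Take a union bound over $R\ni x$ and argue by induction on the depth. The two branches coincide with probability $1-O(K^{-\infty})$.

\emph{Step 3: the ideal branch follows the chain.} Let $R'$ and $R''$ be the halves of $R$ along coordinate $j$, with $x\in R'$. Put
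\[
\chi_j=\psi_{R',j},\qquad \chi_i=(\psi_{R',i}-\psi_{R'',i})/\sqrt2\quad(i\ne j).
\]
For $i\ne j$ we have $\psi_{R,i}=(\psi_{R',i}+\psi_{R'',i})/\sqrt2$, and hence
\begin{equation}\label{eq:haar}
\psi_{R',j}=\chi_j,\qquad\psi_{R',i}=(\psi_{R,i}+\chi_i)/\sqrt2\quad(i\ne j).
\end{equation}
The $2p$ functions $\psi_{R',i},\psi_{R'',i}$ are orthonormal and orthogonal to $1_{R'}$ and $1_{R''}$. It follows that the $\chi_i$ are orthonormal, supported in $R$, and orthogonal to $1_R,\psi_{R,1},\dots,\psi_{R,p}$. If $R^0\supseteq R$ is a dyadic box, the restriction of $\psi_{R^0,l}$ to $R$ is either constant or a multiple of $\psi_{R,l}$. So the $\chi_i$ are orthogonal to every such $\psi_{R^0,l}$.

Let $A_t=(\tilde a_{R,i})_{i\le p}$, where $R$ is the ideal node at depth $t$. The event that the ideal branch reaches $R$ and splits it along $j$ is determined by the covariates, the coins and the $\tilde a_{R^0,l}$ with $R^0\supseteq R$. On this event, \eqref{eq:haar} is the recursion \eqref{eq:chain}, with $\eta_{t,i}$ the Gaussian variable corresponding to $\chi_i$. By the orthogonality just shown, these innovations are independent standard normals and are independent of all the determining variables. Hence, given its past at depth $t_1$, the ideal branch evolves exactly as the chain of Proposition~\ref{prop:chain}.

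\emph{Step 4: conclusion.} Apply Proposition~\ref{prop:chain} with $T=K-t_1=K-t_*+O(L)\asymp K$, conditionally on the past at depth $t_1$. The starting shape satisfies \eqref{eq:start} with probability $1-O(K^{-\infty})$. The function $\varphi(y;T\Sigma)$ has gradient $O(K^{-p/2})$ in $y$ and derivative $O(K^{-(p+1)/2})$ in $T$. Averaging over the past therefore gives
\[
w_k(x)=\varphi(k-\kappa;(K-t_*)\Sigma)+O(LK^{-p/2}).
\]
The tail bound gives $\sum_{\|k-\kappa\|_\infty>D}w_k(x)\le Ce^{-c\log^2K}+O(K^{-\infty})$. This proves Assumption~\ref{as:shape}.

For (b), let $T$ be the number of tails on the branch of $x$. Given $T$, the shape is $\frac{K-T}p\one+O(1)$ plus a uniform multinomial vector with $T$ trials. The multinomial satisfies both bounds of Proposition~\ref{prop:chain} with the matrix $\frac1p(\mathrm{Id}-\frac1p\one\one^\top)$, by the same argument with $\lambda(\omega)=\frac1p\sum_je^{i\omega_j}$. We have $|T-(1-\delta)K|\le D$ with probability $1-O(K^{-\infty})$. Replacing $T$ by $(1-\delta)K$ in the covariance then costs $O(DK^{-(p+1)/2})$, and Assumption~\ref{as:shape} follows.

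Finally, $\hat w=w$ for this rule, and each split is on coordinate $j$ with conditional probability at least $(1-\delta)/p$. So the sum in Assumption~\ref{as:bias} is at most $C(1-\frac{1-\delta}{2p})^K$. Under the stated condition, this is at most $n^{-c}\sqrt{N/n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The variable $\hat w_R$ is a $U$-statistic of order $s$ with mean $w_R$ and kernel in $[0,1]$. Hoeffding's inequality \cite{hoeffding} gives $\P(|\hat w_R-w_R|>y)\le2e^{-2\lfloor n/s\rfloor y^2}$. A union bound proves the first claim.

Work on the event where that claim holds, the full sample is typical, at most a fraction $n^{-2}$ of the sets $J$ are atypical, and $\max_i|Y_i|\le K$. This event holds w.o.p. For $|R|=1/N$, put $\zeta_R=\sqrt{N/n}\sum_{i\le n}\varepsilon_i1_R(X_i)$, so that $|\zeta_R|\le K$.

Fix a typical $J$ and the external randomness, and let $R$ be the leaf of $x$. The observations in $R$ with index outside $J$ number $(n/N)(1+O(K^{-\infty}))$. Their noise terms sum to $\sqrt{n/N}\,(\zeta_R+O(K\sqrt{s/n}))$. Their mean response is therefore
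\[
m(x)+O(\osc_Rm)+\sigma\sqrt{N/n}\,\bigl(\zeta_R+O(K^{-\infty})\bigr).
\]
By symmetry, the average of the tree prediction over $I$ equals this mean times the proportion of sets $I$ that contain an observation in $R$. That proportion is at least $1-e^{-s/(2N)}=1-O(n^{-\infty})$.

Now average over $J$ and the external randomness. Atypical sets contribute $O(Kn^{-2})$, and Assumption~\ref{as:bias} controls the oscillations. We obtain
\[
\RF(x)-m(x)=\sigma\sqrt{N/n}\,\Bigl(\sum_{|k|=K}\hat w_k(x)\zeta_{R_k(x)}+O(K^{-\infty})\Bigr).
\]
Replacing $\hat w$ by $w$ changes the sum by at most $(K+1)^pK^2\sqrt{s/n}$. Restricting it to $\K$ changes it by $O(K^{-\infty})$. What remains is $n^{-1/2}\sum_i\varepsilon_if_x(X_i)$.

Thus $\sup_x|r_n(x)|=O(K^{-\infty})$ on our event. Since $|\RF|\le\max_i|Y_i|$ and $|f_x|\le\sqrt N$, the fourth moment of $\sup_x|r_n(x)|$ is at most polynomial in $n$. By Cauchy--Schwarz, the complementary event contributes $O(n^{-\infty})$ to the second moment.
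\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Inequalities and minima of vectors are taken coordinatewise. Write $d=d(x,\bar x)$ and let $|k|=|k'|=K$. The boxes $R_k(x)$ and $R_{k'}(\bar x)$ meet exactly when $k\wedge k'\le d$, and their intersection then has shape $k\vee k'$. So
\begin{equation}\label{eq:overlap}
N\,|R_k(x)\cap R_{k'}(\bar x)|=2^{-\|k-k'\|_1/2}\,1\{k\wedge k'\le d\}.
\end{equation}
In particular, for real coefficients $a_k$, the inequality $2|a_ka_{k'}|\le a_k^2+a_{k'}^2$ gives
\begin{equation}\label{eq:schur}
\Bigl\|\sqrt N\sum_ka_k1_{R_k(x)}\Bigr\|^2\le c_p\sum_ka_k^2 .
\end{equation}
Let $g(k)=\varphi(k-\kappa;\Gamma)$ on $\K$, and $g=0$ elsewhere. Since $\K$ has $O(D^{p-1})$ elements, Assumption~\ref{as:shape} gives
\begin{equation}\label{eq:l2}
\sum_{k\in\K}(w_k(x)-g(k))^2=O(SK^{-3/5}).
\end{equation}

We compare sums of $g^2$ with integrals as follows. First, $\varphi(\cdot\,;\Gamma)^2=S\varphi(\cdot\,;\Gamma/2)$. Second, within distance $O(D)$ of the origin, a bounded displacement changes $\log\varphi$ by $O(D/K)=o(1)$. Third, $\P(\|G-\kappa\|_\infty>D/2)=O(K^{-\infty})$, and each $G_j$ has density $O(K^{-1/2})$. Hence, for each fixed $h\in\mathbf Z^p$ with $\sum_jh_j=0$, uniformly in $d$,
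\[
S^{-1}\sum_kg(k)g(k+h)\,1\{k\wedge(k+h)\le d\}=\P(G\le d)+o(1).
\]
By Cauchy--Schwarz, the left side is bounded uniformly in $h$. Multiply by $2^{-\|h\|_1/2}$ and sum over $h$, using dominated convergence. By \eqref{eq:overlap}, the result is $S^{-1}\langle f_x,f_{\bar x}\rangle$ with $g$ in place of $w$. By \eqref{eq:schur} and \eqref{eq:l2}, restoring $w$ changes it by $o(1)$. Therefore
\[
\langle f_x,f_{\bar x}\rangle=c_pS\,\bigl(\P(G\le d)+o(1)\bigr).
\]
Proposition~\ref{prop:linear} gives
\begin{equation}\label{eq:truecov}
\Cov(\RF(x),\RF(\bar x))=\sigma^2\frac Nn\bigl(\langle f_x,f_{\bar x}\rangle+O(K^{-\infty})\bigr).
\end{equation}
These two displays prove \eqref{eq:var} and \eqref{eq:cor}.

For the Gaussian approximation, put $e_x=f_x/\|f_x\|$ and $Z(x)=W(e_x)$, where $W$ is white noise. We use \cite[Proposition 2.1]{cck}. It concerns IID centered vectors in $\R^\ell$ whose coordinates $V$ have variance one and satisfy $\E|V|^3\le B$, $\E V^4\le B^2$ and $\E e^{|V|/B}\le2$. It states that the normalized sum of $n$ such vectors, and the Gaussian vector with the same covariance, assign probabilities within $C(B^2\log^7(\ell n)/n)^{1/6}$ of each other to every hyperrectangle.

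Take the coordinates $\varepsilon_ie_x(X_i)$. There are at most $2^{pK}$ distinct functions $e_x$, and $|e_x|\le C\sqrt{N/S}$. So we may take $B=C\sqrt{N/S}$, and the error tends to zero polynomially in $n$. Thus
\begin{equation}\label{eq:clt}
\Bigl(n^{-1/2}\sum_i\varepsilon_ie_x(X_i)\Bigr)_{x}\text{ and }(Z(x))_x
\text{ agree on hyperrectangles up to }o(1).
\end{equation}
Together with Proposition~\ref{prop:linear} and \eqref{eq:truecov}, this proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
By Proposition~\ref{prop:linear} and \eqref{eq:truecov}, $\mathcal E_n$ is within $o_P(1/K)$ of $\max_x|n^{-1/2}\sum_i\varepsilon_ie_x(X_i)|$. By \eqref{eq:clt}, it suffices to prove the Gumbel limit for $\max_x|Z(x)|$.

\emph{Step 1: independent blocks.} Call the dyadic boxes of shape $(\lfloor\kappa_j-D\rfloor)_j$ \emph{blocks}. The function $f_x$ is supported in the block of $x$, so the restrictions of $Z$ to different blocks are independent. Also, $x\mapsto f_x$ is constant on boxes of shape $(\lceil\kappa_j+D\rceil)_j$. Each block contains at most $e^H$ of these, where
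\[
H=p(2D+2)\log2=O(\sqrt K\log K).
\]
For a block $B$, let $F_B(u)=\P(\max_B|Z|\le u)$, and put $\Lambda(u)=\sum_B(1-F_B(u))$. This function is continuous and decreases from the number of blocks to zero. Define $u_n$ by $\Lambda(u_n)=1$.

\emph{Step 2: two resolutions.} Let $\tau_j^2=\Gamma_{jj}/2\asymp K$, and define shapes $b^\pm$ by
\[
b_j^+=\Bigl\lfloor\kappa_j+\tau_j\sqrt{\log K+3\log\log K}\Bigr\rfloor,\qquad
b_j^-=\Bigl\lfloor\kappa_j+\tau_j\sqrt{\log K-5\log\log K}\Bigr\rfloor .
\]
For large $n$, both lie between $\kappa_j$ and $\kappa_j+D$. Also
\begin{equation}\label{eq:bsize}
|b^\pm|=K+\sqrt{\log K}\,\sum_j\tau_j+o(\sqrt K).
\end{equation}
Mills' ratio gives $\P(G_j>b_j^\pm+O(1))\asymp K^{-1/2}(\log K)^{\mp2}$. By the comparison of sums and integrals in the previous proof, $S^{-1}\sum_{k_j>b_j^\pm}g(k)^2$ has the same order. The error in \eqref{eq:l2} is of smaller order, so the triangle inequality in $\ell^2$ yields
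\begin{equation}\label{eq:tailmass}
\sum_{k\in\K:\ k_j>b_j^\pm}w_k(x)^2\asymp SK^{-1/2}(\log K)^{\mp2}.
\end{equation}

\emph{Step 3: an upper bound on $u_n$.} Let $x$ and $\bar x$ lie in the same box $R$ of shape $b^+$. The terms of $f_x$ and $f_{\bar x}$ with $k\le b^+$ coincide. By \eqref{eq:schur} and \eqref{eq:tailmass},
\[
\|e_x-e_{\bar x}\|^2\le\frac{4\|f_x-f_{\bar x}\|^2}{\|f_x\|^2}\le CK^{-1/2}(\log K)^{-2}.
\]
The expected maximum of $e^H$ centered Gaussians with variances at most $y$ is at most $\sqrt{2Hy}$. Hence
\[
\E\max_RZ=\E\max_{x\in R}\,(Z(x)-Z(\bar x))\le\gamma:=C(\log K)^{-1/2}.
\]
Gaussian concentration gives $\P(\max_R|Z|>u)\le2e^{-(u-\gamma)^2/2}$ for $u\ge\gamma$. Summing over the $2^{|b^+|}$ boxes shows that $\Lambda(u_+)\to0$, where
\[
u_+=\sqrt{2|b^+|\log2}+\gamma+K^{-1/4}.
\]

\emph{Step 4: a lower bound on $u_n$.} Write $b=b^-$. Let $x$ and $\bar x$ lie in different boxes of shape $b$, so that $d_j(x,\bar x)<b_j$ for some $j$. Let $\Pi$ be the orthogonal projection that subtracts from a function its averages, in coordinate $j$ alone, over the dyadic intervals of length $2^{-b_j}$.

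We have $\Pi1_{R_k(x)}=0$ when $k_j\le b_j$. Otherwise $\Pi1_{R_k(x)}$ is supported in the slab $\{y:d_j(x,y)\ge b_j\}$. Thus $\Pi e_x$ and $\Pi e_{\bar x}$ have disjoint supports. For $k_j,k_j'>b_j$, direct integration gives
\[
\langle\Pi1_{R_k(x)},\Pi1_{R_{k'}(x)}\rangle
=|R_k(x)\cap R_{k'}(x)|\,\bigl(1-2^{\,b_j-\min(k_j,k'_j)}\bigr)
\ge\tfrac12|R_k(x)\cap R_{k'}(x)| .
\]
All terms in the expansion of $\|\Pi f_x\|^2$ are therefore nonnegative. Keeping the diagonal ones and using \eqref{eq:tailmass}, we find that $r=\langle e_x,e_{\bar x}\rangle\ge0$ satisfies
\[
2(1-r)=\|e_x-e_{\bar x}\|^2\ge\|\Pi e_x\|^2\ge cK^{-1/2}\log^2K .
\]
For $u\asymp\sqrt K$, it follows that
\[
\P(Z(x)>u,\ Z(\bar x)>u)\le e^{-u^2/(1+r)}\le e^{-u^2/2-u^2(1-r)/4}\le e^{-u^2/2-c\sqrt K\log^2K}.
\]

Choose one point in each box of shape $b$. Each block contains the same number $\nu\le e^H$ of these points. Since $H=o(\sqrt K\log^2K)$, the second Bonferroni inequality gives
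\[
1-F_B(u)\ge\nu\bar\Phi(u)-\nu^2e^{-u^2/2-c\sqrt K\log^2K}=(1-o(1))\,\nu\bar\Phi(u).
\]
So $\Lambda(u)\ge(1-o(1))2^{|b|}\bar\Phi(u)$. This tends to infinity at $u_-=\sqrt{2|b^-|\log2}-K^{-1/4}$. Hence $u_-\le u_n\le u_+$ for large $n$. Inserting \eqref{eq:bsize} and expanding the square roots proves \eqref{eq:un}.

\emph{Step 5: the Gumbel limit.} Ehrhard's inequality \cite{ehrhard} states that, for a standard Gaussian measure $\mu$, the function $\Phi^{-1}\circ\mu$ is concave under Minkowski convex combinations of convex sets. The events $\{\max_B|Z|\le u\}$ are dilates of one convex set. So $\Psi_B=\Phi^{-1}\circ F_B$ is concave on $(0,\infty)$.

Put $t=\sqrt{2(H+\log2)}=o(\sqrt K)$. For $u\ge t$,
\[
\bar\Phi(u)\le1-F_B(u)\le2e^H\bar\Phi(u)\le\bar\Phi(u-t),
\]
where the last step uses $\bar\Phi(y+t)\le e^{-t^2/2}\bar\Phi(y)$ for $y\ge0$. Thus $u-t\le\Psi_B(u)\le u$. For $u\ge2t$, compare the one-sided derivatives of $\Psi_B$ at $u$ with its chords over $[u/2,u]$ and $[u,2u]$. By concavity, both derivatives lie in $[1-t/u,\,1+2t/u]$. Hence, for fixed $z$ and uniformly in $B$,
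\[
\Psi_B(u_n)=(1+o(1))u_n,\qquad
\Psi_B(u_n+z/u_n)=\Psi_B(u_n)+(1+o(1))z/u_n .
\]
Mills' ratio now gives $1-F_B(u_n+z/u_n)=(e^{-z}+o(1))(1-F_B(u_n))$, uniformly in $B$. So $\Lambda(u_n+z/u_n)\to e^{-z}$, and the summands tend to zero uniformly. By the independence of the blocks,
\[
\P\bigl(\max_x|Z(x)|\le u_n+z/u_n\bigr)=\prod_BF_B(u_n+z/u_n)\to\exp(-e^{-z}).
\]

With $M=1/(2\bar\Phi(u_n))$, the quantity $(2\Phi(u_n+z/u_n)-1)^M$ has the same limit. Both convergences are uniform in $z$ because the limit is a continuous distribution function. Finally,
\[
\log M=u_n^2/2+O(\log K)=|b^+|\log2+o(\sqrt K),
\]
and \eqref{eq:bsize} gives \eqref{eq:answer}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
If $h_j=0$, then $d_j(x,x+h)=\infty=\log_2(1/h_j)$. Otherwise $d_j\le\log_2(1/h_j)$. The event $d_j<r$ requires a multiple of $2^{-r}$ in $(x_j,x_j+h_j]$, which has probability at most $C2^rh_j$. So $d_j=\log_2(1/h_j)+O_P(1)$. Each $G_j$ has density $O(K^{-1/2})$, so bounded changes in $d$ change $\P(G\le d)$ by $o(1)$. The first claim follows from \eqref{eq:cor}. The same argument applies to $2h$, which shifts each logarithm by one.
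\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
By Proposition~\ref{prop:linear} and Assumption~\ref{as:shape}, w.o.p.\ $\sup_x\|\hat f_x-f_x\|=O(K^{-\infty})$. The same bound then holds for $\hat f_x/\|\hat f_x\|-e_x$. There are at most $2^{pK}$ distinct differences. So, given the data, the expected distance between $\sup_x|W(\hat f_x)|/\|\hat f_x\|$ and $\max_x|Z(x)|$ is $O(K^{-\infty})$. The Gumbel limit therefore gives
\[
u_n(\hat u-u_n)\to-\log(-\log(1-\alpha))\quad\text{in probability}.
\]
By \eqref{eq:truecov}, the ratio of $\hat\sigma\sqrt{N/n}\,\|\hat f_x\|$ to $\sqrt{\Var\RF(x)}$ is $1+o_P(1/K)$, uniformly in $x$. This moves the threshold by $o_P(1/u_n)$, and Proposition~\ref{prop:max} finishes the proof.
\end{proof}

\end{document}
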